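\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Linear Bound for\\ Dynamic Tensor Rematerialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Tensor Rematerialization (DTR) fits training into a memory budget by greedily evicting tensors and recomputing them when they are needed. Kirisame et al.\ showed that it trains an $N$-layer linear feedforward network in $\mathcal{O}(N)$ operations on a budget $B=\Omega(\sqrt N)$. Their proof constructs nested families of checkpoints and argues that these stay in memory. We give a shorter proof that constructs no checkpoints. Counting occupied memory slots shows that the successive recomputed intervals containing a given activation shrink, and two applications of this fact give the theorem. For every $B\ge3$ and every way of breaking ties, we obtain a bound of $3N+\mathcal{O}(1+N^2/B^2)$ operations with explicit constants.
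\end{abstract}

\section{Introduction}

Backpropagation consumes activations in the reverse of the order in which they are produced. When they do not all fit in memory, some must be discarded and computed again. For a chain of $N$ layers, a schedule fixed in advance needs only $\mathcal{O}(\sqrt N)$ memory and one additional forward pass \citep{chen}. The main theorem of \citet[Theorem~3.1]{dtr} says that their online algorithm, DTR, achieves the same orders of growth with no schedule at all.

Their proof, the only one we know of, recovers something like a static schedule from DTR's execution. It shows that the forward pass leaves well-spaced checkpoints, that enough of these survive the backward pass, and that further checkpoints appear and survive between them. It then adds up the cost of the nested segments. Survival is the delicate part, because the greedy rule is free to evict an old checkpoint while it works on another part of the chain.

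We avoid the question of survival. For the analysis, it is enough that \emph{few} tensors are resident below the interval being recomputed. Memory is full at every eviction, so many tensors must then be resident inside the interval, and one of them is cheap to evict. If DTR evicts an old checkpoint, this count only improves.

After recalling the algorithm (Sec.~\ref{sec:dtr}), we contribute the following:
\begin{itemize}[leftmargin=0.2in,itemsep=0pt]
\item We prove the theorem of \citet{dtr}, in their model and for their heuristic, from two short counting lemmas and one sum (Sec.~\ref{sec:formal} and Appendix~\ref{app:proof}).
\item We make the constants explicit. In particular, DTR performs at most $N+o(N)$ recomputations when $B/\sqrt N\to\infty$ (Corollary~\ref{cor:three}).
\end{itemize}

\section{Dynamic Tensor Rematerialization}\label{sec:dtr}

We work in the setting of \citet[Sec.~3 and Appendix~A]{dtr}.

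\mypara{Assumptions.}
Memory has $B$ slots, each tensor fills one slot, and each execution of an operator counts as one operation. An operator runs when its inputs are resident and a slot is free for its output. Evicted inputs are first recomputed, recursively. DTR evicts a tensor exactly when it needs a slot and none is free. The inputs of an operator call in progress are locked and cannot be evicted.

\mypara{Heuristic.}
The \emph{evicted neighborhood} $e^*(t)$ of a resident tensor $t$ consists of the evicted ancestors and descendants that are joined to $t$ by a directed path of evicted tensors. Under the heuristic $h_{e^*}$, DTR chooses an evictable tensor that minimizes $|e^*(t)|$. We allow ties to be broken arbitrarily.

\mypara{Deallocation.}
A tensor is \emph{banished} once no remaining operation of the program reads it and each of its children is resident or banished. Its slot is released, and its children become unevictable. Banished tensors and tensors not yet computed do not count as evicted.

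\section{Formal Bounds}\label{sec:formal}

A gradient operator has two inputs and an output, so three slots are necessary. Our bound covers every budget from that minimum upward.

\begin{theorem}\label{thm:main}
Let $N,B\ge3$ and $L=2N/(B-2)$. On an $N$-node linear feedforward network with budget $B$, DTR with heuristic $h_{e^*}$ completes the forward and backward passes in at most
\[
4N+L+24L^2
\]
operations. In particular, if $B\ge c\sqrt N$ for any fixed $c>0$, it uses $\mathcal{O}(N)$ operations.
\end{theorem}

\noindent\textit{Proof Sketch.}
Before each gradient, DTR recomputes a (possibly empty) interval of activations, which we call a replay. Averaging shows that no replay is longer than $L$. Starting from a given moment, call a replay a record if it begins lower in the chain than every other replay since that moment. By the $j$th record, $j$ slots have become available to the interval being replayed. Averaging then shows that the next replay of any of its activations is at most $2/j$ times as long.

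The first replay of an activation is a record, say the $k$th. Its second replay is a record when we restart the count after the first, say the $j$th. Its third replay therefore has length at most $4L/(kj)$, and this length also bounds its remaining recomputations. Summing over activations gives the result. Appendix~\ref{app:proof} contains the complete argument.

\mypara{The Leading Constant.}
The same argument shows that only $\mathcal{O}(L^2)$ activations are recomputed more than once. When $B/\sqrt N\to\infty$, DTR thus pays asymptotically no more than the one additional forward pass of \citet{chen}.

\begin{corollary}\label{cor:three}
In the setting of Theorem~\ref{thm:main}, DTR uses at most $3N+L+26L^2$ operations.
\end{corollary}

\section{Related Work}

\mypara{The Original Analysis.}
The algorithm, the model and the asymptotic theorem are due to \citet{dtr}, whose calculation also reaches $\mathcal{O}(N+N^2/B^2)$. We keep two of their ideas. Our Lemma~\ref{lem:avg} is the averaging step inside their Lemma~A.3. The insight that slots released by the backward pass shorten later recomputations, used at two nested levels, is theirs as well. What we add is Lemma~\ref{lem:shrink} and the accounting by activation that it permits. Together these replace both checkpoint-survival lemmas (their A.1 and A.4), the induction in their A.3, and the segment cost calculation (their A.2). We assume none of their lemmas.

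\mypara{Checkpointing in Automatic Differentiation.}
Counting how often each step is repeated is a standard device in the analysis of binomial checkpointing \citep{griewank,revolve}. \citet{wang} and \citet{stumm} give schemes for chains whose length is not known in advance. These works design schedules specifically for reversal, whereas Theorem~\ref{thm:main} concerns a general-purpose eviction rule.

\mypara{Online Checkpoint Placement.}
\citet{ahlroth} and \citet{bringmann} study how evenly a fixed number of checkpoints can be spread over a growing computation. This corresponds to the forward pass in our setting.

\mypara{DTR on Other Networks.}
In simulations of real training traces, \citet{pagadala} finds budgets at which DTR runs out of memory although both smaller and larger budgets succeed. By Theorem~\ref{thm:main}, this does not happen for $h_{e^*}$ on a uniform chain.

\section{Conclusion}

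The linear bound for DTR follows from two facts: memory is full at every eviction, and the number of resident activations below a point cannot grow until a recomputation reaches below that point. Together they force the replays of each activation to shrink, whichever tensors happen to remain in memory.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We define the network and read four facts off the rules of Sec.~\ref{sec:dtr}. We then derive the theorem from two lemmas, which are proved in Appendix~\ref{app:lemmas}.

\subsection{Network Definition}

The input $t_0$ is always resident and uses no slot. The forward pass computes $t_i=f_i(t_{i-1})$ for $i=1,\dots,N$. The backward pass computes the gradients
\[
\hat t_N=\hat f_N(t_{N-1}),\qquad
\hat t_i=\hat f_i(t_{i-1},\hat t_{i+1})\quad(i=N-1,\dots,2),\qquad
\hat t_1=\hat f_1(\hat t_2).
\]
We call $t_0,\dots,t_N$ \emph{activations} and identify each with its index. Intervals are sets of integers, and counts of resident activations include $t_0$. A \emph{gap} is a maximal interval of evicted activations. An eviction \emph{creates} the gap that contains the newly evicted activation.

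\subsection{Rounds and Replays}

The forward pass recomputes nothing, and it ends by banishing $t_N$. The backward pass consists of \emph{rounds} $n=N-1,\dots,0$. When round $n$ starts, the activations above $n$ have been banished. If $a$ is the highest resident activation, DTR recomputes $a+1,\dots,n$ in order. It then computes $\hat t_{n+1}$ and banishes $t_n$ (if $n\ge1$) and $\hat t_{n+2}$ (if $n\le N-2$). The only tensor this makes unevictable is $\hat t_{n+1}$. In particular, no gradient is ever evicted.

If $a<n$, we call $(a,n]$ the \emph{replay} of the round and $a$ its \emph{base}. A \emph{pause} is the end of a round $n$ with $1\le n\le N-2$.

\begin{enumerate}[label=(F\arabic*),leftmargin=0.45in]
\item \emph{Just before an eviction, at least $B$ activations are resident. All but the lowest and the highest are evictable, and DTR chooses one that creates a smallest gap.}

Indeed, all $B$ slots are full, at most one holds a gradient, and $t_0$ is also resident. The only locked resident activation is the highest. Evicting $t$ creates the gap $e^*(t)\cup\{t\}$. Since $B\ge3$, a candidate always exists, so DTR runs to completion.

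\item \emph{At a pause, at most $B-2$ activations are resident.}

Two slots have just been released and one holds a gradient. This leaves $B-3$ slots, plus $t_0$.

\item \emph{A replay lies inside the gap created by the most recent eviction of one of its elements before its round.}

All its elements are evicted when the round starts, so all were evicted immediately after that eviction.

\item \emph{If a replay contains $x$, every earlier replay contains $x$ or lies entirely above $x$.}

Replays are intervals whose upper ends strictly decrease.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma says that a crowded interval guarantees a cheap eviction.

\begin{lemma}[Averaging]\label{lem:avg}
Let $j\ge1$. If $[a,b]$ contains at least $j+2$ resident activations just before an eviction, then the eviction creates a gap of size at most $2(b-a)/j$.
\end{lemma}

Taking $[a,b]=[0,N]$ and $j=B-2$, we see from (F1) and (F3) that every replay has size at most $L$.

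Given a pause $\tau$, call a later replay a \emph{$\tau$-record} if its base is lower than the base of every earlier replay since $\tau$. We number the $\tau$-records $1,2,\dots$ in order of time. By (F4), the first replay after $\tau$ to contain a given activation is a $\tau$-record.

\begin{lemma}[Shrinking]\label{lem:shrink}
Let $R$ be the $j$th $\tau$-record and let $x\in R$. If $R'$ is the next replay that contains $x$, then $|R'|\le 2|R|/j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau_0$ be the end of round $N-2$. Round $N-1$ has no replay, because $t_{N-1}$ has just been used to compute $t_N$. So at most one replay precedes $\tau_0$. From here on we consider only replays after $\tau_0$, and we write $r(x)$ for the number of them that contain $x$. The total number of operations is at most
\begin{equation}\label{eq:total}
2N+L+\sum_{x=1}^N r(x).
\end{equation}

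Let $R_k$ be the $k$th $\tau_0$-record, let $\tau_k$ be the pause that ends its round, and let $R_{k,j}$ be the $j$th $\tau_k$-record. If $r(x)\ge3$, then the first replay containing $x$ is some $R_k$ and the second is some $R_{k,j}$. We say that $x$ has \emph{type} $(k,j)$. Applying Lemma~\ref{lem:shrink} twice, the first three replays containing $x$ have sizes at most
\[
L,\qquad \frac{2L}{k},\qquad \frac{4L}{kj}.
\]
The third and all later replays containing $x$ have distinct upper ends, and these ends all lie in the third replay. Hence $r(x)-2\le 4L/(kj)$.

Let $m_{k,j}$ be the number of activations of type $(k,j)$. They share their second replay, so $m_{k,j}\le 2L/k$. They lie in $R_k$, so $\sum_j m_{k,j}\le L$. Thus $\sum_j m_{k,j}^2\le 2L^2/k$, and the Cauchy--Schwarz inequality with $\sum_j j^{-2}\le2$ gives $\sum_j m_{k,j}/j\le 2L/\sqrt k$. Therefore
\begin{equation}\label{eq:excess}
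\sum_{x:\,r(x)\ge3}\bigl(r(x)-2\bigr)
\;\le\;\sum_k\frac{4L}{k}\sum_j\frac{m_{k,j}}{j}
\;\le\;8L^2\sum_{k\ge1}k^{-3/2}
\;\le\;24L^2.
\end{equation}
So $\sum_x r(x)\le 2N+24L^2$, and \eqref{eq:total} gives the stated bound. Finally, $B\ge3$ implies $L\le 6N/B$, which is at most $6\sqrt N/c$ when $B\ge c\sqrt N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
If $r(x)\ge2$ and the first replay containing $x$ is $R_k$, then Lemma~\ref{lem:shrink} gives $1\le 2L/k$. Every such $x$ thus lies in some $R_k$ with $k\le 2L$, so there are at most $2L^2$ of them. With \eqref{eq:excess}, this gives $\sum_x r(x)\le N+2L^2+24L^2$, which we substitute into \eqref{eq:total}.
\end{proof}

\subsection{Proofs of Intermediate Results}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Take consecutive resident activations $y_0<\dots<y_{j+1}$ in $[a,b]$. By (F1), each $y_i$ with $1\le i\le j$ is evictable, and evicting it would create a gap of size $y_{i+1}-y_{i-1}-1$. These $j$ sizes sum to less than $(y_{j+1}-y_1)+(y_j-y_0)\le 2(b-a)$. The gap that DTR creates is no larger than the smallest of them.
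\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Write $R=(a,b]$, and let $a_1>\dots>a_j=a$ be the bases of the first $j$ $\tau$-records. Each $a_i$ is resident when its record starts, and all earlier replays since $\tau$ lie above it. So $a_1,\dots,a_j$ were all resident at $\tau$. By (F2), at most $B-2-j$ activations below $a$ were resident at $\tau$.

No activation below $a$ is recomputed between $\tau$ and the start of $R'$: the replays up to and including $R$ have bases at least $a$, and those strictly between $R$ and $R'$ lie above $x$ by (F4).

Now consider any eviction between the start of $R$ and the start of $R'$. At least $B$ activations are resident by (F1). At most $B-2-j$ of them are below $a$, and none is above $b$. So $[a,b]$ contains at least $j+2$ of them, and by Lemma~\ref{lem:avg} the eviction creates a gap of size at most $2|R|/j$.

Since $x$ is recomputed in $R$ and again in $R'$, it is evicted during this period. Hence the most recent eviction of an element of $R'$ falls in this period too, and (F3) gives $|R'|\le 2|R|/j$.
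\end{proof}

\end{document}
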